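# Optimality of Max-*p* Aggregation: A Short Proof and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Jin (2026) obtain a conformal prediction set that is valid under each of several source distributions by taking the largest source-wise p-value. Their main theorem says that, given a consistent estimate of a dual score, this set asymptotically matches the smallest conditionally valid set up to a tie region. We give a short argument that examines one p-value at one point. It needs no empirical quantiles, no uniform convergence of distribution functions and no strong duality. We also find that the theorem as printed is false, even for polynomial densities that are known exactly. We therefore prove it with one explicit extra term, which vanishes under a condition that the original proof relies on. Our argument yields the printed conclusion in every model in which that conclusion is true. Finally, a truncated score attains the printed conclusion under the printed hypotheses alone.

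## 1 Introduction

A prediction set must often be issued without knowing which population the test point comes from. Given labeled data from sources $P_1,\dots,P_K$ and a level $\alpha\in(0,1)$, one then wants a single set that covers with probability at least $1-\alpha$ under every source. The union of the source-wise conformal sets does this. The substantial question is how large the union is.

Yang and Jin (2026) compare it with the smallest set $C^*$ that has conditional coverage under every source. This oracle thresholds a dual score $h$ at $1$. Their main theorem (their Section 3.2) concerns the union $\hat C$ built from a consistent estimate of $h$. It asserts that the sizes of $\hat C$ and $C^*$ differ asymptotically by at most the measure of the tie region $T=\{h=1\}$, and that $\hat C$ converges to $C^*$ when $T$ is null.

### 1.1 Preview of Results

Our proof has two ingredients. Two one-sided derivatives of the dual objective place the size of $C^*$ between those of $\{h>1\}$ and $\{h\ge1\}$. The law of large numbers places the p-value of a fixed point between its lower and upper population ranks. Dominated convergence then turns this pointwise statement into one about volume.

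The printed statement cannot be proved in full generality, because it is false. Our results are as follows.

- Under the original hypotheses, the conclusion holds up to the measure of an explicit deterministic set $D$ (Theorem 3.2). This set is empty under the quantile condition used in the original proof (Corollary 3.3).
- Two examples refute the printed statement (Section 3.3). We characterize the models in which it holds, and our argument covers all of them (Theorem 3.6).
- With a truncated score, the printed conclusion holds in every model, and finite-sample validity is kept (Theorem 4.1).
- The companion theorem on the form and tightness of $C^*$ is correct. We prove it in full without invoking a duality theorem (Theorem 3.1).

**Related work.** The closest precedent for our method is Dümbgen, Igl and Munk (2008, Theorem 3.1), who prove that rank p-values converge when the limiting statistic has a continuous law. The population problem is a generalized Neyman–Pearson problem (Dantzig and Wald, 1951). Appendix A gives further credits and compares our proof with the original, which is the only earlier one we know.

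## 2 The Max-*p* Prediction Set

We use the setting of Yang and Jin. Let $(\mathcal X,\nu)$ and $(\mathcal Y,\mu)$ be finite measure spaces, let $\rho=\nu\otimes\mu$, and write $z=(x,y)$. The law $P_k$ has $\rho$-density $w_k(z)=r_k(x)f_k(y\mid x)$, where $f_k$ is the conditional density of the label. A prediction set is identified with its graph, and $|C|=\rho(C)$. All sets and functions are assumed measurable.

Source $k$ supplies an i.i.d. calibration sample $Z_{k,1},\dots,Z_{k,n_k}$. A score $\hat h$ is fitted on separate training data, and $U_1,\dots,U_K$ are uniform on $[0,1]$. These objects are mutually independent. Define

$$
p_k(z)=\frac{\#\{i:\hat h(Z_{k,i})<\hat h(z)\}+U_k\bigl(1+\#\{i:\hat h(Z_{k,i})=\hat h(z)\}\bigr)}{n_k+1},\tag{1}
$$

and put $\hat C_k=\{p_k\ge\alpha\}$ and $\hat C=\{\max_kp_k\ge\alpha\}=\bigcup_k\hat C_k$. Note that $p_k(z)$ is a nondecreasing function of $\hat h(z)$.

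**Proposition 2.1 (Finite-sample validity).** *If $Z\sim P_k$ is an independent test point, then $p_k(Z)$ is uniform on $[0,1]$. Hence $\hat C$ has coverage at least $1-\alpha$ under every mixture of the sources.*

The uniformity is classical (Vovk, Gammerman and Shafer, 2005), and the consequence is the validity theorem of Yang and Jin. Appendix B.1 recalls the argument.

## 3 Optimality of the Max-*p* Set

We first describe the oracle, then compare $\hat C$ with it, and finally show that the comparison loses nothing.

### 3.1 The Smallest Conditionally Valid Set

For fixed $x$, the oracle solves

$$
\text{minimize }\int I\,d\mu\quad\text{subject to}\quad\int I(y)f_k(y\mid x)\,d\mu(y)\ge1-\alpha\ \text{ for all }k.\tag{2}
$$

Here $I$ is an indicator or, in the randomized program, a $[0,1]$-valued inclusion probability. For $\lambda\in\mathbb R^K$ put $h_\lambda=\sum_k\lambda_kf_k(\cdot\mid x)$. The dual objective is

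$$
\phi_x(\lambda)=(1-\alpha)\sum_k\lambda_k-\int(h_\lambda-1)_+\,d\mu,\qquad\lambda\in\mathbb R_+^K.\tag{3}
$$

**Theorem 3.1 (Conditional optimality; Yang and Jin).** *The function $\phi_x$ has a maximizer, and every maximizer $\lambda^*$ satisfies $0<\sum_k\lambda_k^*\le\mu(\mathcal Y)/\alpha$. For each maximizer there is a feasible $I^*$ with*

$$\mathbf 1\{h_{\lambda^*}>1\}\le I^*\le\mathbf 1\{h_{\lambda^*}\ge1\}$$

*whose $k$th constraint is an equality whenever $\lambda_k^*>0$. This $I^*$ solves the randomized program, and $\int I^*d\mu=\phi_x(\lambda^*)$. If $\mu(h_{\lambda^*}=1)=0$, the solution is unique up to null sets.*

The proof is in Appendix B.3. The proof of our main theorem does not use it.

### 3.2 Asymptotic Optimality

Fix a dual maximizer $\lambda^*(x)$ for each $x$. By a *model* we mean the sources and the level $\alpha$ together with this choice, and we assume $\sup f_k\le B_k<\infty$. Put

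$$h(z)=\sum_k\lambda_k^*(x)f_k(y\mid x),\qquad \hat h(z)=\sum_k\hat\lambda_k(x)\hat f_k(y\mid x),\qquad T=\{h=1\}.$$

Let $C^*$ solve (2) at each $x$, in either the deterministic or the randomized sense. Limits are taken as the total sample size $n$ and every $n_k$ tend to infinity. We call the estimators *admissible* if, for some constant $M$,

$$\|\hat\lambda-\lambda^*\|_\infty\overset p\to0,\qquad\max_k\|\hat f_k-f_k\|_\infty\overset p\to0,\qquad\|\hat\lambda\|_\infty\le M\ \text{ a.s.}$$

These are the hypotheses of Yang and Jin. Their conclusions are $\|\hat h-h\|_\infty\overset p\to0$ and

$$\bigl||\hat C|-|C^*|\bigr|\le\rho(T)+o_P(1),\tag{4}$$

$$\rho(\hat C\,\triangle\,C^*)\overset p\to0\quad\text{if }\rho(T)=0.\tag{5}$$

They write (4) with a limit superior. Since the hypotheses hold only in probability, we read it in probability.

Define the lower and upper population ranks

$$a_k(z)=P_k\bigl(h<h(z)\bigr),\qquad b_k(z)=P_k\bigl(h\le h(z)\bigr).$$

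The points that source $k$ will eventually accept and reject are, respectively,

$$A_k=\{a_k>\alpha\}\cup\{a_k=\alpha,\ w_k>0\},\qquad R_k=\{b_k<\alpha\}\cup\{b_k=\alpha,\ w_k>0\}.$$

Let $A=\bigcup_kA_k$ and $R=\bigcap_kR_k$. The points at which these decisions fail to reproduce the oracle's decision form the set

$$D=\bigl(\{h>1\}\setminus A\bigr)\cup\bigl(\{h<1\}\setminus R\bigr).$$

**Theorem 3.2 (Asymptotic optimality).** *For admissible estimators, $\|\hat h-h\|_\infty\overset p\to0$ and*

$$\rho(A_k\setminus\hat C_k)+\rho(R_k\cap\hat C_k)\overset p\to0\quad\text{for every }k.\tag{6}$$

*Consequently,*

$$\bigl||\hat C|-|C^*|\bigr|\le\rho(T)+\rho(D)+o_P(1).$$

*If $\rho(T)=0$, then also $\rho(\hat C\triangle C^*)\le\rho(D)+o_P(1)$. In particular, (4) and (5) hold when $\rho(D)=0$.*

**Corollary 3.3.** *The set $D$ is empty, so that (4) and (5) hold, under either of the following conditions.*

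1. *The function $t\mapsto\max_kP_k(h\le t)$ is less than $\alpha$ for $t<1$ and greater than $\alpha$ for $t>1$.*
2. *Every $w_k$ is positive, and some fixed source $j$ has $\lambda_j^*(x)>0$ for all $x$.*

The proofs are in Appendices B.2 and B.4. Condition 1 says that every $\alpha$-quantile of $h$ under every source is at least $1$, and that under some source the only $\alpha$-quantile is $1$. The original proof asserts this in order to identify the limiting threshold. It does not follow from the hypotheses, as we show next.

### 3.3 Counterexamples and Exact Scope

Both examples use the exact estimators $\hat\lambda=\lambda^*$ and $\hat f_k=f_k$. In each, the dual value equals the size of a feasible set, so both are optimal by Theorem 3.1.

**Example 3.4 (The active source depends on $x$).** Let $K=2$. Let $\nu$ be the uniform law on $\mathcal X=\{1,2\}$, let $r_k=1$, and let $\mu$ be Lebesgue measure on $[0,1]$. Put

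$$f_k(y\mid x)=2y\ \text{ if }k=x,\qquad f_k(y\mid x)=4y^3\ \text{ if }k\ne x.$$

The interval $[\sqrt\alpha,1]$ has conditional coverages $1-\alpha$ and $1-\alpha^2$. The weights $\lambda_k^*(x)=\mathbf 1\{k=x\}/(2\sqrt\alpha)$ give $h=y/\sqrt\alpha$ and dual value $1-\sqrt\alpha$. Thus $\rho(T)=0$ and $|C^*|=1-\sqrt\alpha$.

For both sources, $a_k=b_k=(y^2+y^4)/2$. By (6), $|\hat C|\overset p\to1-y_\alpha$, where $y_\alpha>\sqrt\alpha$ solves $y^2+y^4=2\alpha$. At $\alpha=0.1$ this limit is about $0.587$, whereas $|C^*|\approx0.684$. So (4) and (5) both fail. The oracle is tight for some source at each $x$, but it overcovers both sources on average, and calibration removes the excess.

**Example 3.5 (A flat stretch at level $\alpha$).** Let $\mathcal X$ be a single point of mass one, let $\mu$ be counting measure on $\{1,2,3,4\}$, and let $\alpha=0.1$. Take

$$f_1=(0.9,\,0.1,\,0,\,0),\qquad f_2=(0,\,0,\,0.9,\,0.1),\qquad\lambda^*=(2,3).$$

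Then $h=(1.8,\,0.2,\,2.7,\,0.3)$, the dual value is $2$, $C^*=\{1,3\}$, and $T$ is empty. However, $p_1(4)=(N+U_1)/(n_1+1)$ with $N\sim\mathrm{Bin}(n_1,0.1)$. With probability tending to $1/2$, the set $\hat C_1$ contains label $4$, and hence also the higher-scoring labels $1$ and $3$. Again (4) and (5) fail, this time because $\hat C$ is too large.

**Theorem 3.6 (Exact scope).** *Fix a model and an optimal $C^*$.*

1. *The bound (4) holds for all admissible estimators if and only if*
$$\rho(A)\ge|C^*|-\rho(T)\quad\text{and}\quad\max_k\rho(R_k^c)\le|C^*|+\rho(T).$$
2. *Suppose $\rho(T)=0$. Then (5) holds for all admissible estimators if and only if $\rho(D)=0$.*

The proof is in Appendix B.5. Both sufficiency statements are read off from (6). Thus the argument for Theorem 3.2 proves the printed theorem in every model in which it is true.

## 4 A Score That Needs No Extra Condition

Capping the score at $1$ removes the first kind of failure, and a random floor removes the second. Give the calibration points independent uniform marks $V_{k,i}\in[0,1)$, and give the test point an independent uniform mark $V_0$. Put

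$$\hat g(z,v)=\min\bigl\{1,\max\{\hat h(z),v\}\bigr\},\qquad
\tilde p_k(z)=\frac{1+\#\{i:\hat g(Z_{k,i},V_{k,i})\le\hat g(z,V_0)\}}{n_k+1},$$

and let $\tilde C=\{\max_k\tilde p_k\ge\alpha\}$.

**Theorem 4.1.** *The set $\tilde C$ has finite-sample coverage at least $1-\alpha$ under every mixture of the sources. In every model and for all admissible estimators, (4) and (5) hold with $\tilde C$ in place of $\hat C$.*

The proof is in Appendix B.6.

## 5 Conclusion

The large-sample behavior of max-*p* aggregation can be read from population ranks, one point at a time. This shortens the optimality proof and determines exactly when the printed theorem holds. The broader claim of Yang and Jin, that max-*p* aggregation with a suitable score attains the conditional oracle up to ties, holds under their hypotheses by Theorem 4.1.

## A Further Discussion

**Comparison with the original proof.** Yang and Jin obtain the oracle from Slater's condition, strong duality and complementary slackness. They then convert p-values into randomized empirical quantiles. These are controlled by the Dvoretzky–Kiefer–Wolfowitz inequality and two lemmas on the stability of quantile sets. Finally, they identify the limit of the smallest quantile and return to sets through shrinking neighborhoods of $T$.

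Lemma B.1 below replaces the duality theory, and the single inequality in Lemma B.2 replaces all the work on quantiles. Under the quantile condition that their proof uses, Step 2 of our proof can be omitted as well. That step serves only to reach boundary cases that the condition excludes.

**Sources of the ideas.** The quantile route for one distribution is developed by Angelopoulos, Barber and Bates (2024, Section 5.4). Lemma B.2 is a two-sided form, allowing atoms, of the p-value convergence in Dümbgen, Igl and Munk (2008). Writing expected volume as an integrated inclusion probability is standard; see Tibshirani, Barber and Ramdas (2026, Section 4).

The sign comparison in Lemma B.1 is the usual Neyman–Pearson argument, and duality for such problems is classical (Krafft and Witting, 1967). Minimizing a squared constraint violation, as in Appendix B.3, follows McShane (1973) and Dax (1997). The distinction between marginal and conditional oracles that underlies Example 3.4 appears in Lei and Wasserman (2014). Uniform marks inside a conformity score are used by Romano, Sesia and Candès (2020).

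## B Technical Proofs

### B.1 Proof of Proposition 2.1

Condition on the training data and on the multiset of the $n_k+1$ calibration and test scores. Suppose a value occurs $m$ times and has $\ell$ scores strictly below it. By exchangeability it is the test score with probability $m/(n_k+1)$. In that case $(n_k+1)p_k(Z)$ is uniform on $[\ell,\ell+m]$. These intervals tile $[0,n_k+1]$, so $p_k(Z)$ is uniform.

Since $\hat C\supseteq\hat C_k$, coverage holds under each source, and hence under mixtures. The same argument allows a different score for each source. Replacing $U_k$ by $1$ only enlarges the set. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.1.** *Fix $x$ and a maximizer $\lambda^*$ of $\phi_x$, and write $h=h_{\lambda^*}$. The set $\{h\ge1\}$ is feasible for (2). Every solution of (2), deterministic or randomized, has size between $\mu(h>1)$ and $\mu(h\ge1)$. If $\mu(h=1)=0$, every solution equals $\mathbf 1\{h>1\}$ almost everywhere.*

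*Proof.* Let $v\in\mathbb R^K$ satisfy $\lambda^*+tv\ge0$ for small $t>0$, and put

$$J_v=\mathbf 1\{h>1\}+\mathbf 1\{h=1,\ h_v>0\}.$$

The right derivative of $(h+th_v-1)_+$ at $t=0$ is $J_vh_v$, and the difference quotients are bounded by the integrable function $|h_v|$. Since $\lambda^*$ is a maximizer, dominated convergence gives

$$(1-\alpha)\sum_kv_k\le\int J_vh_v\,d\mu.\tag{7}$$

Taking $v$ to be the $k$th unit vector gives $\int_{\{h\ge1\}}f_k\,d\mu\ge1-\alpha$. So $\{h\ge1\}$ is feasible, and every solution has size at most $\mu(h\ge1)$.

Now take $v=-\lambda^*$, for which $J_v=J:=\mathbf 1\{h>1\}$. For every feasible $I$ we get

$$\int Jh\,d\mu\le(1-\alpha)\sum_k\lambda_k^*\le\int Ih\,d\mu.$$

Therefore

$$\int(I-J)\,d\mu\ \ge\ \int(I-J)(1-h)\,d\mu\ =\ \int|I-J|\,|1-h|\,d\mu\ \ge\ 0.$$

This is the lower bound. If $I$ is a solution and $\mu(h=1)=0$, the left side is zero, so $I=J$ almost everywhere. ∎

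**Lemma B.2.** *Suppose $\|\hat h-h\|_\infty\overset p\to0$. For each $k$, each fixed $z$ and each $\delta>0$,*

$$\mathbb P\bigl(a_k(z)-\delta\le p_k(z)\le b_k(z)+\delta\bigr)\to1.$$

*This holds for any real score $h$ on any sample space, and for any $U_k\in[0,1]$ in (1).*

*Proof.* Fix $\eta>0$. On the event $\|\hat h-h\|_\infty<\eta/2$, whose probability tends to one,

$$\frac{\#\{i:h(Z_{k,i})\le h(z)-\eta\}}{n_k+1}\ \le\ p_k(z)\ \le\ \frac{1+\#\{i:h(Z_{k,i})\le h(z)+\eta\}}{n_k+1}.$$

By the law of large numbers, the outer terms converge in probability to $P_k(h\le h(z)-\eta)$ and $P_k(h\le h(z)+\eta)$. As $\eta\downarrow0$, these tend to $a_k(z)$ and $b_k(z)$. ∎

*Proof of Theorem 3.2.* The triangle inequality gives

$$\|\hat h-h\|_\infty\le\sum_k\bigl(B_k\|\hat\lambda_k-\lambda_k^*\|_\infty+M\|\hat f_k-f_k\|_\infty\bigr)\overset p\to0.$$

Let $E_k=(A_k\setminus\hat C_k)\cup(R_k\cap\hat C_k)$.

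**Step 1: ranks away from $\alpha$.** If $a_k(z)>\alpha$ or $b_k(z)<\alpha$, then $\mathbb P(z\in E_k)\to0$ by Lemma B.2. Since $\rho$ is finite, Fubini's theorem and dominated convergence show that this part of $E_k$ has expected measure tending to zero.

**Step 2: ranks equal to $\alpha$.** The rest of $E_k$ lies in $\{w_k>0\}$. Every $z\in E_k$ satisfies $p_k(z)<\alpha\le a_k(z)$ or $p_k(z)\ge\alpha\ge b_k(z)$. So for fixed $z$ and $\delta>0$, Lemma B.2 gives

$$\mathbb P(z\in E_k)\le\mathbb P\bigl(|p_k(z)-\alpha|\le\delta\bigr)+o(1).$$

Integrate against $P_k$. Uniformity of the p-value (Proposition 2.1) and dominated convergence give $\limsup\mathbb E[P_k(E_k)]\le2\delta$. Hence $\mathbb E[P_k(E_k)]\to0$. For every $\eta>0$,

$$\rho\bigl(E_k\cap\{w_k>0\}\bigr)\le\rho(0<w_k<\eta)+P_k(E_k)/\eta.$$

Letting $n\to\infty$ and then $\eta\downarrow0$ completes the proof of (6).

**Step 3: comparison with the oracle.** Outside $D$, a point with $h>1$ lies in some $A_k$, and a point with $h<1$ lies in every $R_k$. Thus

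$$\hat C\,\triangle\,\{h>1\}\ \subseteq\ T\cup D\cup\bigcup_kE_k.\tag{8}$$

It follows that $|\hat C|$ is within $\rho(D)+o_P(1)$ of the interval $[\rho(h>1),\rho(h\ge1)]$. This interval has length $\rho(T)$, and it contains $|C^*|$ by Lemma B.1 integrated over $x$. This proves the size bound. If $\rho(T)=0$, Lemma B.1 gives $C^*=\{h>1\}$ up to a $\rho$-null set, and (8) bounds the symmetric difference. ∎

### B.3 Proof of Theorem 3.1

The function $\phi_x$ is continuous and vanishes at $0$. Since $u_+\ge u$, it satisfies $\phi_x(\lambda)\le\mu(\mathcal Y)-\alpha\sum_k\lambda_k$. So maximizers exist and obey the stated upper bound. Fix a maximizer $\lambda^*$ and write $h=h_{\lambda^*}$. By Lemma B.1 the set $\{h\ge1\}$ is feasible, hence nonempty, so $\lambda^*\ne0$.

Let $d_k(I)=1-\alpha-\int If_k\,d\mu$. Put $v_k(I)=d_k(I)$ if $\lambda_k^*>0$, and $v_k(I)=d_k(I)_+$ otherwise. The convex set

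$$\mathcal I=\bigl\{I:\mathbf 1\{h>1\}\le I\le\mathbf 1\{h\ge1\}\bigr\}$$

is bounded and weak-* closed in $L^\infty(\mu)$, so it is weak-* compact by the Banach–Alaoglu theorem. The squared Euclidean norm $\|v(I)\|^2$ is weak-* continuous and therefore has a minimizer $I^*\in\mathcal I$. Write $v=v(I^*)$.

We have $v_k\ge0$ whenever $\lambda_k^*=0$. So (7) applies to $v$, and it reads $v\cdot d(J_v)\le0$. Also $J_v\in\mathcal I$. Differentiating $\frac12\|v(I)\|^2$ at $I^*$ along the segment toward $J_v$ gives

$$0\le v\cdot\bigl(d(J_v)-d(I^*)\bigr)\le-v\cdot d(I^*)=-\|v\|^2.$$

Thus $v=0$. This says that $I^*$ is feasible and that its $k$th constraint is an equality when $\lambda_k^*>0$.

Finally, for any feasible $I$ and any $\lambda\ge0$,

$$\int I\,d\mu\ \ge\ \int I\,d\mu+\lambda\cdot d(I)\ =\ (1-\alpha)\sum_k\lambda_k-\int I(h_\lambda-1)\,d\mu\ \ge\ \phi_x(\lambda).$$

Both inequalities are equalities at $(I^*,\lambda^*)$, which proves optimality. Uniqueness is part of Lemma B.1. ∎

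### B.4 Proof of Corollary 3.3

Assume condition 1. If $h(z)<1$, then $b_k(z)<\alpha$ for all $k$, so $z\in R$. If $h(z)>1$, choose $t\in(1,h(z))$. Some $k$ has $a_k(z)\ge P_k(h\le t)>\alpha$, so $z\in A$.

Assume condition 2. Theorem 3.1 gives $P_k(h<1\mid X=x)\le\alpha$ for all $k$ and $x$, and $P_j(h\le1\mid X=x)\ge\alpha$ for all $x$. Integrating over $x$ gives $b_k\le\alpha$ on $\{h<1\}$ and $a_j\ge\alpha$ on $\{h>1\}$. Since the densities are positive, these two sets lie in $R$ and $A_j$, respectively. ∎

### B.5 Proof of Theorem 3.6

**Sufficiency.** Each $p_k$ is a nondecreasing function of the same score, so the sets $\hat C_k$ are nested and $|\hat C|=\max_k|\hat C_k|$. By (6),

$$\rho(A)-o_P(1)\le|\hat C|\le\max_k\rho(R_k^c)+o_P(1).$$

This gives sufficiency in part 1. Sufficiency in part 2 is contained in Theorem 3.2.

**Necessity.** We construct admissible estimators of two kinds:

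- (a) one with $\liminf\mathbb P(\hat C\subseteq A)>0$;
- (b) for each $k$, one with $\liminf\mathbb P(\hat C\supseteq R_k^c)>0$.

These give necessity in part 1 directly. For part 2, recall that $C^*=\{h>1\}$ almost everywhere. If $\rho(D)>0$, then either $\{h>1\}\setminus A$ or some $\{h<1\}\setminus R_k$ has positive measure. So (a) or (b) contradicts (5).

Given a set $G$ with sections $G_x$, put

$$c(x)=1+\mu(G_x)/n,\qquad\hat f_k=(f_k+\mathbf 1_G/n)/c,\qquad\hat\lambda=c\,\lambda^*.$$

The $\hat f_k$ are conditional densities, and $\hat h=h+n^{-1}\bigl(\sum_k\lambda_k^*\bigr)\mathbf 1_G$. By the bounds on $\lambda^*$ in Theorem 3.1, these estimators are admissible, with $\hat h>h$ on $G$ and $\hat h=h$ elsewhere.

*Construction (a).* Take $G=A$ and fix $k$. Let $t$ be the largest number with $\beta:=P_k(h<t)\le\alpha$, and let $N=\#\{i:h(Z_{k,i})<t\}\sim\mathrm{Bin}(n_k,\beta)$. Every $z\notin A$ has $\hat h(z)=h(z)\le t$.

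- If $\beta<\alpha$, then $p_k\le N/(n_k+1)+U_k$ on $A^c$. This bound is less than $\alpha$ with limiting probability $\alpha-\beta$.
- If $\beta=\alpha$, then $\{h=t,\ w_k>0\}\subseteq A$. So almost surely every calibration point of source $k$ with $h\ge t$ has $\hat h>t$. Hence $p_k\le(N+1)/(n_k+1)$ on $A^c$. By the central limit theorem, this bound is less than $\alpha$ with limiting probability $1/2$.

The bounds are independent across sources, which proves (a).

*Construction (b).* Take $G=\{w_k=0\}$. Almost surely this leaves the calibration scores of source $k$ unchanged. Let $t$ be the smallest number with $\beta:=P_k(h\le t)\ge\alpha$, and let $N=\#\{i:h(Z_{k,i})\le t\}\sim\mathrm{Bin}(n_k,\beta)$. Every $z\notin R_k$ has $\hat h(z)\ge h(z)\ge t$.

- If $\beta>\alpha$, then $p_k\ge U_kN/(n_k+1)$ on $R_k^c$. This bound is at least $\alpha$ with limiting probability $1-\alpha/\beta$.
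- If $\beta=\alpha$, then $R_k^c\cap\{h=t\}\subseteq G$, so $\hat h>t$ on $R_k^c$. Hence $p_k\ge N/(n_k+1)$ there. This bound is at least $\alpha$ with limiting probability $1/2$.

This proves (b). ∎

### B.6 Proof of Theorem 4.1

Coverage follows from Appendix B.1, applied to the marked data with $U_k=1$.

If $h(z)>1$, then with probability tending to one $\hat g(z,V_0)=1$, and hence $\tilde p_k(z)=1$.

If $h(z)<1$, condition on $V_0=v$ and put $t=\max\{h(z),v\}<1$. The score $\hat g$ converges uniformly in probability to $g(z,v)=\min\{1,\max\{h(z),v\}\}$. The upper population rank of $(z,v)$ for this score is

$$\mathbb P\bigl(g(Z_{k,1},V_{k,1})\le t\bigr)=t\,P_k(h\le t)\le t\alpha<\alpha.$$

Here we used $P_k(h<1)\le\alpha$, which follows from the feasibility statement in Lemma B.1. Applying Lemma B.2 to the marked data of each source gives $\mathbb P(z\in\tilde C\mid V_0=v)\to0$.

Dominated convergence in $(z,v)$ now gives

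$$\mathbb E\,\rho\bigl((\tilde C\,\triangle\,\{h>1\})\setminus T\bigr)\to0.$$

Conclusions (4) and (5) follow from Lemma B.1 exactly as in Step 3 of Appendix B.2. ∎
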